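\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\zer}{\mathrm{zer}}
\newcommand{\gra}{\mathrm{gra}}

\title{Optimal Variance-Reduced Forward-Reflected-Backward Splitting for Composite Inclusions with Weak-Minty Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
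\maketitle

\begin{abstract}
This paper determines the oracle complexity of stochastic composite inclusions that are mean-square $L$-Lipschitz and have a $\rho$-weak-Minty solution.
For sums of $n$ operators, Tran-Dinh and Nguyen-Trung reach a residual of size $\epsilon$ with $\Oc(n+n^{2/3}\epsilon^{-2})$ evaluations when $L\rho<1/(24\sqrt2)$.
First, we give a single-loop forward-reflected-backward method that needs only $\Oc(n+\sqrt n\,\epsilon^{-2})$ evaluations.
It allows $L\rho<1$ if the multivalued part is maximally monotone and $L\rho<1/4$ otherwise, and it retains almost-sure convergence.
In the expectation setting it needs $\Oc(\epsilon^{-4})$ samples on the same ranges.
Second, we prove matching lower bounds for all randomized algorithms, whether their estimators are biased or unbiased.
The bound $\Omega(\epsilon^{-4})$ holds even for additive noise, so the complexity $\Oc(\epsilon^{-10/3})$ stated in the earlier work cannot hold.
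Finally, no dimension-free bound exists when $L\rho=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent\textbf{(a) Problem statement and assumptions.}
We study the composite inclusion
\begin{equation}\label{CI}
\text{find } x^\star\in\R^p \text{ with } 0\in\Phi x^\star:=Gx^\star+Tx^\star, \tag{CI}
\end{equation}
for $G:\R^p\to\R^p$ and $T:\R^p\rightrightarrows\R^p$. As in \cite{TN26}, $G$ is accessed in one of two ways.
\begin{itemize}
\item[\textsf{(E)}] $Gx=\E_\zeta[\mathbf G(x,\zeta)]$, and an oracle call evaluates $\mathbf G(\cdot,\zeta)$ at one point for one sample $\zeta$.
\item[\textsf{(F)}] $Gx=\frac1n\sum_{i=1}^nG_ix$, and an oracle call evaluates one $G_i$ at one point.
\end{itemize}
Our standing hypotheses are those of \cite[Assumption 1.1]{TN26}.

\begin{assumption}\label{as:A}
The following hold for all $x,x'\in\R^p$.
\begin{itemize}
\item[(a)] In \textsf{(E)}, $\E_\zeta\norm{\mathbf G(x,\zeta)-Gx}^2\le\sigma^2$.
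\item[(b)] In \textsf{(E)}, $\E_\zeta\norm{\mathbf G(x,\zeta)-\mathbf G(x',\zeta)}^2\le L^2\norm{x-x'}^2$.

In \textsf{(F)}, $\frac1n\sum_i\norm{G_ix-G_ix'}^2\le L^2\norm{x-x'}^2$.
\item[(c)] For a given $\rho\ge0$, some solution $x^\star$ of \eqref{CI} satisfies
\begin{equation}\label{eq:minty}
\ip{w,z-x^\star}\ge-\rho\norm{w}^2\qquad\text{for all }(z,w)\in\gra(\Phi).
\end{equation}
\end{itemize}
\end{assumption}

We write $\zer(\Phi)$ for the set of solutions and $\zer_M(\Phi)$ for those satisfying \eqref{eq:minty}.
We let $L_0\in(0,L]$ be a Lipschitz constant of $G$ itself. The choice $L_0=L$ is always valid.
A random pair $(\bar x,\bar\xi)\in\gra(T)$ is an \emph{$\epsilon$-solution} if $\E\norm{G\bar x+\bar\xi}^2\le\epsilon^2$.

\medskip
\noindent\textbf{(b) Motivation and goals.}
Tran-Dinh and Nguyen-Trung \cite{TN26} combine variance reduction with the forward-reflected-backward splitting (FRBS) method of \cite{MT20}.
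Their Theorem~3.1 gives an $\Oc(1/k)$ rate for the squared residual when $L\rho<1/(24\sqrt2)\approx0.029$.
In \textsf{(F)} this costs $\Oc(n+n^{2/3}\epsilon^{-2})$ calls, an order that also appears in \cite{T25} and in the later work \cite{NNT26}.
Their bounds for biased estimators are larger, and they ask whether bias can lead to an improvement, as it does in minimization.
Our goal is to find the best possible complexity and the largest possible range of $\rho$.

\medskip
\noindent\textbf{(c) Challenges.}
The analysis in \cite{TN26} charges the variance to the steps $\norm{x^k-x^{k-1}}^2$.
For SVRG with snapshot probability $\pp$, this forces batches of size $\pp^{-2}$ and produces the factor $n^{2/3}$.
We need batches of size $\pp^{-1}$.
We cannot compensate by shrinking the resolvent stepsize, which has to exceed $\rho$.

For lower bounds, monotone instances are too easy, since they admit faster methods \cite{Z26,LK26}.
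A hard instance must keep the residual of order $\epsilon$ while revealing only a much weaker signal about $x^\star$, and it must still satisfy \eqref{eq:minty} on the whole space.

\medskip
\noindent\textbf{(d) Our contributions.}
Let $R$ bound $\norm{x^0-x^\star}$. In this summary we suppose that the initial residual is $\Oc(L_0R)$, which is automatic for $T=0$, and that $L_0\rho$ stays a fixed distance below its threshold.
\begin{itemize}
\item[(i)] We prove an $\Oc(1/k)$ rate and almost-sure convergence for a relaxed and anchored FRBS method (Theorem~\ref{th:main}). The admissible range is $L_0\rho<1$ for maximally monotone $T$, and $L_0\rho<1/4$ with no monotonicity of $T$.
\item[(ii)] The resulting complexities (Corollaries~\ref{co:F} and~\ref{co:E}) are
\[
\Oc\Big(n+\frac{\sqrt n\,LL_0R^2}{\epsilon^2}\Big)\ \text{ in \textsf{(F)}},
\qquad
\Oc\Big(\frac{L_0^2R^2}{\epsilon^2}+\frac{\sigma^2L_0^2R^2}{\epsilon^4}\Big)\ \text{ in \textsf{(E)}}.
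\]
\item[(iii)] Both are optimal up to constants among all randomized algorithms, the first one whenever $L\le\sqrt nL_0$ and in particular for $L_0=L$ (Theorem~\ref{th:lower}). The threshold $L_0\rho<1$ is also sharp (Proposition~\ref{pr:threshold}).
\end{itemize}

\noindent\textbf{Comparison.}
The table lists the closest upper bounds.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Reference & $T$ & Range & \textsf{(F)} & \textsf{(E)}\\
\midrule
\cite{TN26}, unbiased & general & $L\rho<1/(24\sqrt2)$ & $n+n^{2/3}\epsilon^{-2}$ & see Remark~\ref{re:conflict}\\
\cite{TN26}, biased & general & $L\rho<1/(32\sqrt{134})$ & $n+n^{3/4}\epsilon^{-2}$ & $\epsilon^{-5}$\\
\cite{AKW24}, nested loops & max.\ monotone & $L_0\rho<1$ & $\widetilde\Oc(n\epsilon^{-2})$ & $\widetilde\Oc(\epsilon^{-4})$\\
This paper & general & $L_0\rho<1/4$ & $n+\sqrt n\,\epsilon^{-2}$ & $\epsilon^{-4}$\\
This paper & max.\ monotone & $L_0\rho<1$ & $n+\sqrt n\,\epsilon^{-2}$ & $\epsilon^{-4}$\\
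\bottomrule
\end{tabular}
\end{center}
Two smaller bounds have been stated: $\Oc(\epsilon^{-10/3})$ in \cite{TN26} and $\Oc(n+L^2\epsilon^{-2})$ in \cite{AYJ24}.
Theorem~\ref{th:lower} excludes both in the model above; see Remark~\ref{re:conflict}.
The report \cite{Col26} announces a $\Theta(\epsilon^{-4})$ sample complexity for weak-Minty root finding.
We have not seen its proof or its precise oracle model, and we claim no priority for the exponent $4$.
The point of our bound in \textsf{(E)} is that this exponent persists under Assumption~\ref{as:A}(b) with reusable samples.

\medskip
\noindent\textbf{(e) Related work.}

(i) \textbf{Weak-Minty problems.}
Condition \eqref{eq:minty} comes from \cite{DDJ21}.
Pairing a long extrapolation with a short update is the device of \cite{HIMM20,DDJ21}, and it was applied to optimistic methods in \cite{B23,CGL23}.
Alacaoglu, Kim, and Wright \cite{AKW24} reached $L_0\rho<1$ by approximating the resolvent of $\Phi$ in an inner loop. Our method can be read as tracking that resolvent with one step per iteration.
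Exact convergence ranges of fixed-step optimistic gradient for deterministic equations are studied in \cite{Lim26}.

(ii) \textbf{Variance reduction.}
We use the loopless SVRG estimator \cite{JZ13,KHR20}.
We take the idea of pulling the iterate toward the snapshot, together with its two-term potential, from Alacaoglu and Malitsky \cite{AM22}. It was combined with optimistic steps and batching in \cite{KBS22}.
These works treat monotone problems.
For such problems the residual complexity is now known to be $\Oc(n+\sqrt nLR/\epsilon)$ in \textsf{(F)} \cite{Z26} and $\Oc(\epsilon^{-2})$ in \textsf{(E)} \cite{LK26}.

(iii) \textbf{Lower bounds.}
Our information argument follows the probabilistic zero-chain method of \cite{ACD23}.
Random assignment of chain links to components has been used for finite-sum minimax problems; see the discussion in \cite{PTJ26}.
We couple such a chain to a Lipschitz map whose approximate fixed points are hard to find.
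Maps of this kind go back to \cite{LS85,HPV89}. Our explicit one is modeled on Kakutani's shift and Goebel's truncation example; see \cite{GK90}.

\medskip
\noindent\textbf{(f) Paper organization.}
Section~\ref{sec:method} describes the method and proves a pathwise estimate.
Section~\ref{sec:upper} derives the upper bounds, and Section~\ref{sec:lower} the lower bounds.
Technical lemmas are proved in the appendices.

\medskip
\noindent\textbf{(g) Notation and basic concepts.}
Norms are Euclidean, $(t)_+:=\max\{t,0\}$, $\gra(T)$ is the graph of $T$, and $J_{\eta T}:=(\mathbb I+\eta T)^{-1}$.
The $\sigma$-algebra $\mathcal F_k$ records the history before the random draws of iteration $k$, and $\E_k:=\E[\,\cdot\mid\mathcal F_k]$.

\section{The Relaxed and Anchored FRBS Framework}\label{sec:method}

We treat two cases together by means of a constant $\nu$.
\begin{itemize}
\item $\nu:=1$ if $T$ is maximally monotone.
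\item $\nu:=\frac12$ for any other $T$. Here we only ask that the backward step can be executed: $J_{\eta T}$ has a measurable selection defined on $\R^p$.
\end{itemize}
Throughout Sections~\ref{sec:method} and~\ref{sec:upper}, the stepsize $\eta>0$ and the margin $\theta\in(0,\frac12]$ satisfy
\begin{equation}\label{eq:step}
\max\{L_0\eta,\ \rho/\eta\}\le\nu(1-\theta).
\end{equation}
Such a pair exists whenever $L_0\rho<\nu^2$. Indeed, since $1-2\theta\le(1-\theta)^2$, we can take
\begin{equation}\label{eq:default}
\theta:=\tfrac12\big(1-L_0\rho/\nu^2\big),\qquad \eta:=\nu(1-\theta)/L_0.
\end{equation}

\noindent\textbf{(a) The proposed method.}
Fix $\lambda,\pp\in(0,1)$ and $(x^0,\xi^0)\in\gra(T)$, and put $y^0=\tilde y^0:=x^0$.
At iteration $k\ge0$, form an estimator $g^k$ of $Gx^k$ and compute
\begin{equation}\label{alg}
\left\{\begin{aligned}
u^k&:=y^k-\lambda\eta(g^k+\xi^k),\\
y^{k+1}&:=(1-\pp)u^k+\pp\tilde y^k,\\
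x^{k+1}&\in J_{\eta T}(y^{k+1}-\eta g^k),\qquad \xi^{k+1}:=\eta^{-1}(y^{k+1}-x^{k+1})-g^k,\\
\tilde y^{k+1}&:=u^k\ \text{ with probability }\pp,\qquad \tilde y^{k+1}:=\tilde y^k\ \text{ otherwise}.
\end{aligned}\right.\tag{RaFRBS}
\end{equation}
The coin in the last line is independent of $(\mathcal F_k,g^k)$.
Each iteration uses one estimator and one resolvent, and $\xi^k\in Tx^k$ for all $k$.
The limiting choice $\lambda=1$, $\pp=0$, $g^k=Gx^k$ gives the FRBS step $x^{k+1}\in J_{\eta T}(x^k-\eta(2Gx^k-Gx^{k-1}))$ for $k\ge1$.
After $K$ iterations we output a pair $(\bar x^K,\bar\xi^K)$ drawn uniformly from $(x^0,\xi^0),\dots,(x^K,\xi^K)$.

\medskip
\noindent\textbf{(b) Equivalent representation and key estimate.}
Define
\[
\begin{aligned}
w^k&:=Gx^k+\xi^k, & e^k&:=g^k-Gx^k, & d^k&:=w^k+e^k,\\
\hat w^k&:=\eta^{-1}(y^k-x^k), & a^k&:=d^k-\hat w^k, & h^k&:=\pp\,\eta^{-1}(u^k-\tilde y^k).
\end{aligned}
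\]
Then $\hat w^0=0$ and $\hat w^{k+1}=g^k+\xi^{k+1}$, so $a^0=d^0$ and $a^{k+1}=g^{k+1}-g^k$. Moreover,
\begin{equation}\label{eq:rep}
y^{k+1}-y^k=-\eta(\lambda d^k+h^k),\qquad x^k-\tilde y^k=\eta\big(\pp^{-1}h^k+\lambda d^k-\hat w^k\big).
\end{equation}
The progress of iteration $k$ will be measured by
\[
\Gamma_k:=\ip{d^k,\hat w^k}-\tfrac{\rho}{\eta}\norm{d^k}^2.
\]
A single $\Gamma_k$ can be negative, so we bound the sum.

\begin{lemma}\label{le:key}
Under \eqref{eq:step}, every realization of \eqref{alg} satisfies, for all $K\ge0$,
\begin{equation}\label{eq:key}
\sum_{k=0}^K\Gamma_k\ge\sum_{k=0}^K\Big[\frac\theta2\norm{d^k}^2+\frac\theta4\norm{\hat w^k}^2\Big]-\frac{\norm{d^0}^2}{\theta^2}-\frac{C_K}{\theta^3},
\end{equation}
where $C_K:=4\sum_{k=0}^K\big[\lambda^2\norm{d^k}^2+\norm{h^k}^2+2\norm{e^k}^2\big]$.
\end{lemma}

\begin{proof}
Put $c_k:=\lambda\norm{d^k}+\norm{h^k}+\norm{e^k}+\norm{e^{k+1}}$. By Cauchy--Schwarz, $\sum_{k<K}c_k^2\le C_K$.
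In both cases we use
\begin{equation}\label{eq:a}
\norm{a^{k+1}}\le L_0\norm{x^{k+1}-x^k}+\norm{e^k}+\norm{e^{k+1}}
\end{equation}
and the convexity inequality $((1-\theta)s+t)^2\le(1-\theta)s^2+t^2/\theta$.

\emph{Case $\nu=1$.}
We have $x^{k+1}+\eta\xi^{k+1}=y^{k+1}-\eta g^k$ and $x^k=y^k-\eta\hat w^k$. Hence \eqref{eq:rep} gives
\[
(x^{k+1}-x^k)+\eta(\xi^{k+1}-\xi^k)=-\eta(\lambda d^k+h^k+a^k).
\]
Since $T$ is monotone, $\norm{x^{k+1}-x^k}\le\eta\norm{\lambda d^k+h^k+a^k}$.
By \eqref{eq:a} and \eqref{eq:step}, $\norm{a^{k+1}}\le(1-\theta)\norm{a^k}+c_k$.
Squaring, summing over $k<K$, and using $a^0=d^0$, we obtain
\begin{equation}\label{eq:asum}
\theta\sum_{k=0}^K\norm{a^k}^2\le\norm{d^0}^2+C_K/\theta.
\end{equation}
Next, $\hat w^k=d^k-a^k$ and $\rho/\eta\le1-\theta$ imply $\Gamma_k\ge\theta\norm{d^k}^2-\ip{d^k,a^k}$. Therefore
\[
\Gamma_k-\tfrac\theta2\norm{d^k}^2-\tfrac\theta4\norm{\hat w^k}^2+\tfrac1\theta\norm{a^k}^2
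\ge\tfrac\theta4\norm{d^k}^2-\big(1-\tfrac\theta2\big)\ip{d^k,a^k}+\big(\tfrac1\theta-\tfrac\theta4\big)\norm{a^k}^2.
\]
The right side is nonnegative because $(1-\theta/2)^2\le1-\theta^2/4$.
Summing and applying \eqref{eq:asum} proves \eqref{eq:key}.

\emph{Case $\nu=\frac12$.}
By \eqref{eq:rep}, $x^{k+1}-x^k=-\eta(\lambda d^k+h^k+\hat w^{k+1}-\hat w^k)$.
Thus \eqref{eq:a} and \eqref{eq:step} give $\norm{a^{k+1}}\le\frac{1-\theta}2(\norm{\hat w^{k+1}}+\norm{\hat w^k})+c_k$, and so
\[
\sum_{k=0}^K\norm{a^k}^2\le\norm{d^0}^2+(1-\theta)\sum_{k=0}^K\norm{\hat w^k}^2+C_K/\theta.
\]
From $2\ip{d^k,\hat w^k}=\norm{d^k}^2+\norm{\hat w^k}^2-\norm{a^k}^2$ and $2\rho/\eta\le1-\theta$ we get $2\Gamma_k\ge\theta\norm{d^k}^2+\norm{\hat w^k}^2-\norm{a^k}^2$. Consequently,
\[
2\sum_{k=0}^K\Gamma_k\ge\theta\sum_{k=0}^K\big[\norm{d^k}^2+\norm{\hat w^k}^2\big]-\norm{d^0}^2-C_K/\theta,
\]
which implies \eqref{eq:key}.
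\end{proof}

\section{Unbiased Variance-Reduced Methods}\label{sec:upper}

\subsection{The class of estimators}

We measure the variance by the distance to the snapshot.

\begin{definition}\label{de:est}
The estimators $g^k$ are \emph{admissible} with deterministic constants $\Theta\ge0$ and $\delta_k\ge0$ if, almost surely,
\[
\E_k[e^k]=0\qquad\text{and}\qquad\E_k\norm{e^k}^2\le\Theta\norm{x^k-\tilde y^k}^2+\delta_k .
\]
\end{definition}

\noindent\textbf{(a) The L-SVRG estimator.}
In \textsf{(F)}, draw a batch $\mathcal B_k$ of $b$ independent uniform indices and set
\begin{equation}\label{eq:svrg}
g^k:=G\tilde y^k+\frac1b\sum_{i\in\mathcal B_k}(G_ix^k-G_i\tilde y^k).
\end{equation}
This estimator is unbiased, with variance at most $\frac1{bn}\sum_i\norm{G_ix^k-G_i\tilde y^k}^2$.
It is therefore admissible with $\Theta=L^2/b$ and $\delta_k=0$.
The value $G\tilde y^k$ is recomputed only when the snapshot changes.

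\medskip
\noindent\textbf{(b) The mini-batch estimator.}
In \textsf{(E)}, the average of $\mathbf G(x^k,\zeta)$ over $b_k$ fresh samples is admissible with $\Theta=0$ and $\delta_k=\sigma^2/b_k$.

\subsection{Convergence analysis}

The next lemma is proved in Appendix~\ref{ap:upper}.

\begin{lemma}\label{le:descent}
Let Assumption~\ref{as:A} and \eqref{eq:step} hold, and let $g^k$ be admissible.
Then all vectors generated by \eqref{alg} are square integrable.
For $x^\star\in\zer_M(\Phi)$, the function $\mathcal P_k:=\norm{y^k-x^\star}^2+\norm{\tilde y^k-x^\star}^2$ satisfies
\begin{equation}\label{eq:descent}
\E_k[\mathcal P_{k+1}]\le\mathcal P_k-\eta^2\,\E_k\Big[2\lambda\Gamma_k-\lambda^2\norm{d^k}^2+\frac{1-\pp}{\pp}\norm{h^k}^2\Big].
\end{equation}
\end{lemma}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:A} hold with $L_0\rho<\nu^2$, and let $(\eta,\theta)$ satisfy \eqref{eq:step}.
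Run \eqref{alg} with admissible estimators and
\begin{equation}\label{eq:cond}
\lambda=\frac{\theta^2}8,\qquad 0<\pp\le\frac\theta3,\qquad \Theta\eta^2\le\min\Big\{\frac{\theta\pp}{36},\frac{\theta^4}{288}\Big\}.
\end{equation}
For $x^\star\in\zer_M(\Phi)$, put $\mathcal R_0^2:=22\eta^{-2}\norm{x^0-x^\star}^2+3\norm{Gx^0+\xi^0}^2$ and $S_K:=\sum_{k=0}^K\delta_k$.
Then, for all $K\ge0$,
\begin{equation}\label{eq:rate}
\E\norm{G\bar x^K+\bar\xi^K}^2\le\frac{\mathcal R_0^2}{\theta^3(K+1)}+\frac{32S_K}{\theta^4(K+1)}.
\end{equation}
If $\sum_k\delta_k<\infty$, then $\sum_k\norm{Gx^k+\xi^k}^2<\infty$ almost surely.
If in addition $\gra(T)$ is closed and $\zer(\Phi)=\zer_M(\Phi)$, then $x^k$ converges almost surely to a random point of $\zer(\Phi)$.
\end{theorem}

\begin{proof}
Let $\mathcal D,\mathcal W,\mathcal H,\mathcal E$ be the sums over $0\le k\le K$ of $\E\norm{d^k}^2$, $\E\norm{\hat w^k}^2$, $\E\norm{h^k}^2$, $\E\norm{e^k}^2$, respectively. They are finite by Lemma~\ref{le:descent}.

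First, take expectations in \eqref{eq:descent}, telescope, and insert \eqref{eq:key}. Since $2\lambda/\theta^2=\frac14$, we get
\[
\frac{2\norm{x^0-x^\star}^2}{\eta^2}+\frac{\E\norm{d^0}^2}4
\ge\Big(\lambda\theta-\frac{\lambda^2}\theta-\lambda^2\Big)\mathcal D+\frac{\lambda\theta}2\mathcal W+\Big(\frac1\pp-1-\frac1\theta\Big)\mathcal H-\frac2\theta\mathcal E.
\]
Here $\lambda^2/\theta=\lambda\theta/8$, $\lambda^2\le\lambda\theta/16$, and $1+\frac1\theta\le\frac3{2\theta}\le\frac1{2\pp}$.
Also $\E\norm{d^0}^2\le\norm{w^0}^2+\mathcal E$.
With $V_0:=2\eta^{-2}\norm{x^0-x^\star}^2+\frac14\norm{w^0}^2$, it follows that
\begin{equation}\label{eq:t1}
\frac{13\lambda\theta}{16}\mathcal D+\frac{\lambda\theta}2\mathcal W+\frac1{2\pp}\mathcal H\le V_0+\frac3\theta\mathcal E.
\end{equation}

Next, Definition~\ref{de:est} and \eqref{eq:rep} give $\mathcal E\le3\Theta\eta^2(\pp^{-2}\mathcal H+\lambda^2\mathcal D+\mathcal W)+S_K$.
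The last condition in \eqref{eq:cond} says that $9\Theta\eta^2/\theta\le\min\{\pp/4,\lambda\theta/4\}$. As $\lambda^2\le\frac14$, we obtain
\[
\frac3\theta\mathcal E\le\frac1{4\pp}\mathcal H+\frac{\lambda\theta}{16}\mathcal D+\frac{\lambda\theta}4\mathcal W+\frac{3S_K}\theta.
\]
Substituting this into \eqref{eq:t1} and using $\lambda\theta=\theta^3/8$ yields
\begin{equation}\label{eq:t2}
\frac{3\theta^3}{32}\mathcal D+\frac{\theta^3}{32}\mathcal W+\frac1{4\pp}\mathcal H\le V_0+\frac{3S_K}\theta.
\end{equation}
Since $\E\norm{w^k}^2\le\E\norm{d^k}^2$ and $\frac{32}3V_0\le\mathcal R_0^2$, this proves \eqref{eq:rate}.

Now let $\sum_k\delta_k<\infty$.
By \eqref{eq:t2}, the sequences $w^k,d^k,\hat w^k,h^k$ are square summable in expectation, hence almost surely.
In particular, $x^k-y^k\to0$ and, by \eqref{eq:rep}, $x^k-\tilde y^k\to0$.
Moreover, $\sum_k\E[2\lambda|\Gamma_k|+\lambda^2\norm{d^k}^2]<\infty$.
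Lemma~\ref{le:RS} applied to \eqref{eq:descent} shows that $\mathcal P_k$ converges almost surely.
Hence so does $\norm{x^k-x^\star}$.

Finally, apply this to a countable dense subset of $\zer_M(\Phi)$.
On one event of probability one, $w^k\to0$ and $\norm{x^k-x^\star}$ converges for every $x^\star\in\zer_M(\Phi)$.
On this event $(x^k)$ has a cluster point $\hat x$, and $\xi^k=w^k-Gx^k\to-G\hat x$ along the corresponding subsequence.
Under the last two hypotheses, $\hat x\in\zer(\Phi)=\zer_M(\Phi)$.
Thus $\norm{x^k-\hat x}$ converges, and its limit must be $0$.
\end{proof}

Every stepsize allowed in \cite[Theorem 3.1]{TN26}, namely $8\rho\le\eta<1/(3\sqrt2L)$, satisfies \eqref{eq:step} with $\nu=\theta=\frac12$.
So Theorem~\ref{th:main} covers every problem covered there.
For L-SVRG and small $\pp$, condition \eqref{eq:cond} asks for $b$ of order $\pp^{-1}$ in place of $\pp^{-2}$.
We have not optimized the constants or the powers of $\theta$.

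\subsection{Oracle complexity with concrete estimators}

We now use \eqref{eq:default} and $\lambda=\theta^2/8$. Then $\frac14\le L_0\eta\le1$, so
\[
\mathcal R_0^2\le352L_0^2\norm{x^0-x^\star}^2+3\norm{Gx^0+\xi^0}^2.
\]

\begin{corollary}\label{co:F}
In \textsf{(F)}, let Assumption~\ref{as:A} hold with $L_0\rho<\nu^2$, and put $\kappa:=L/L_0$.
Then \eqref{alg} finds an $\epsilon$-solution with at most $\mathcal R_0^2/(\theta^3\epsilon^2)$ resolvent evaluations and an expected number of oracle calls at most
\[
n+\frac{577\,\kappa\sqrt n\,\mathcal R_0^2}{\theta^7\epsilon^2}.
\]
\end{corollary}

\begin{proof}
Take $K:=\lfloor\mathcal R_0^2/(\theta^3\epsilon^2)\rfloor$.
If $\kappa\le\sqrt n$, use \eqref{eq:svrg} with $\pp:=\theta\kappa/(3\sqrt n)$ and $b:=\lceil288\kappa\sqrt n/\theta^4\rceil$.
Then $\Theta\eta^2\le\kappa^2/b\le\theta^4\kappa/(288\sqrt n)$, so \eqref{eq:cond} holds.
Since $S_K=0$, \eqref{eq:rate} gives the required accuracy.
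The first snapshot costs $n$ calls, and an iteration costs $2b+n\pp\le577\kappa\sqrt n/\theta^4$ calls on average.
If $\kappa>\sqrt n$, use $g^k=Gx^k$ and $\pp=\theta/3$, at a cost of $n\le\kappa\sqrt n$ calls per iteration.
\end{proof}

\begin{corollary}\label{co:E}
In \textsf{(E)}, let Assumption~\ref{as:A} hold with $L_0\rho<\nu^2$.
Then \eqref{alg} finds an $\epsilon$-solution with at most $2\mathcal R_0^2/(\theta^3\epsilon^2)$ resolvent evaluations and a number of oracle calls at most
\[
\frac{2\mathcal R_0^2}{\theta^3\epsilon^2}+\frac{128\,\sigma^2\mathcal R_0^2}{\theta^7\epsilon^4}.
\]
\end{corollary}

\begin{proof}
Use mini-batches of size $b:=1+\lfloor64\sigma^2/(\theta^4\epsilon^2)\rfloor$, with $\pp:=\theta/3$ and $K:=\lfloor2\mathcal R_0^2/(\theta^3\epsilon^2)\rfloor$.
Each term in \eqref{eq:rate} is at most $\epsilon^2/2$, and the cost is $Kb$.
\end{proof}

\section{Lower Bounds for Unbiased and Biased Methods}\label{sec:lower}

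In this section $T=0$ and $x^0=0$.
An \emph{algorithm} is any measurable randomized rule that, given the previous answers, either makes a query or stops and outputs a point $\bar x$.
A query is a pair $(x,\ell)$ with $x\in\R^p$ arbitrary.
In \textsf{(F)}, the label $\ell$ lies in $\{1,\dots,n\}$ and the answer is $G_\ell x$.
In \textsf{(E)}, $\ell$ is a positive integer and the answer is $\mathbf G(x,\zeta_\ell)$, where $\zeta_1,\zeta_2,\dots$ are i.i.d.
Labels may be repeated, so the model includes SVRG, SAGA, SARAH, and hybrid estimators.
We write $\tau$ for the number of queries.

\subsection{The class of hard instances}

The variable is $x=(y,z)$, where $y=(y_1,\dots,y_M)$ and $z=(z_1,\dots,z_N)$ have blocks in $\R^D$.
The $y$-part keeps the residual large while violating the Minty inequality by only a bounded amount.
The $z$-part is a weak signal that pays for this violation.
It switches the $y$-part off once its last hidden direction has been found.

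\medskip
\noindent\textbf{(a) A map with large displacement.}
Let $\omega(t):=\min\{1,(2-t)_+\}$.
For $\alpha\in\R_+^M$, put $\alpha_0:=1$ and $t_j(\alpha):=(\sum_{i>j}\alpha_i^2)^{1/2}$. Define $f:\R^M_+\to\R^M_+$ by
\[
f_{j+1}(\alpha):=2\min\{\alpha_j,1\}\,\omega(t_j(\alpha)),\qquad j=0,\dots,M-1.
\]
Note that $\alpha_j=0$ implies $f_{j+1}(\alpha)=0$.
The three lemmas of this section are proved in Appendix~\ref{ap:lower}.

\begin{lemma}\label{le:f}
The map $f$ is $(2+2\sqrt5)$-Lipschitz and $\norm{f(\alpha)}^2\le20$. If $\alpha_M=0$, then $\norm{\alpha-f(\alpha)}\ge1$.
\end{lemma}

\noindent\textbf{(b) The operator.}
Let $v_1,\dots,v_M,u_1,\dots,u_N$ be standard basis vectors of $\R^D$, not necessarily distinct.
Let $\Pi$ be the projection onto the unit ball of $\R^D$, let $r\ge30$, and write $s:=z/r$.
Set $\chi_0:=1$ and, for $j\ge1$,
\[
A_j(y):=\big(\ip{v_j,y_j}-\norm{y_j-\ip{v_j,y_j}v_j}\big)_+,\qquad
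\chi_j(s):=\omega\big(3\norm{\Pi s_j-u_j}\big).
\]
Let $A:=(A_1,\dots,A_M)$ and $\Psi(y):=(f_j(A(y))v_j)_{j=1}^M$. For $B\in\R^N$, define
\begin{equation}\label{eq:H}
H_B(y,z):=\Big(y-(1-\chi_N(s))\Psi(y),\ \ \frac{100}r\big(\chi_{j-1}(s)(\Pi s_j-B_ju_j)\big)_{j=1}^N\Big).
\end{equation}
Finally, put $H:=H_{(1,\dots,1)}$ and $x^\circ:=(0,ru_1,\dots,ru_N)$, so that $\norm{x^\circ}=r\sqrt N$.

\begin{lemma}\label{le:H}
The following statements hold.
\begin{itemize}
\item[(a)] $Hx^\circ=0$, and $\ip{Hx,x-x^\circ}\ge\frac12\norm{Hx}^2$ for all $x$.
\item[(b)] $H$ is $\sqrt{106}$-Lipschitz. If $B$ is random with $\E B_j=1$ and $\mathrm{Var}(B_j)\le V$ for all $j$, then $\E H_B=H$ and
\[
\E\norm{H_Bx-H_Bx'}^2\le\big(106+(300/r^2)^2V\big)\norm{x-x'}^2.
\]
\item[(c)] If $N=1$, then $H_B-H$ is the constant $(0,\frac{100}r(1-B_1)u_1)$.
\item[(d)] If $A_M(y)=0$ and $\chi_N(s)=0$, then $\norm{H(y,z)}\ge1/\sqrt2$.
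\end{itemize}
\end{lemma}

\noindent\textbf{(c) The oracle.}
Given $\epsilon$ and $L_0$, we take
\begin{equation}\label{eq:scale}
Gx:=3\epsilon\,H\Big(\frac{L_0x}{33\epsilon}\Big),\qquad\text{and answer the query $(x,\ell)$ by }\ 3\epsilon\,H_{B(\ell)}\Big(\frac{L_0x}{33\epsilon}\Big).
\end{equation}
The weights $B(\ell)$ and a query budget $Q$ are chosen in one of two ways.
\begin{itemize}
\item[\textsf{(F)}] Pick $i_1,\dots,i_N\in\{1,\dots,n\}$. Set $B_j(\ell):=n$ if $\ell=i_j$ and $B_j(\ell):=0$ otherwise. Put $Q:=\lfloor nN/16\rfloor$.
\item[\textsf{(E)}] Let $N=1$ and $B_1(\ell):=\zeta_\ell/q$, where $\zeta_\ell$ is Bernoulli with mean $q\in(0,1]$. Put $Q:=\lfloor1/(4q)\rfloor$.
\end{itemize}
In both cases, $M:=Q+1$ and $D:=4M(M+N)$.

\begin{lemma}\label{le:info}
Suppose that an algorithm achieves $\E\norm{G\bar x}^2\le\epsilon^2$ on \eqref{eq:scale} for every choice of the vectors $u_j,v_j$ and, in \textsf{(F)}, of the indices $i_j$.
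Then $\E\tau\ge(Q+1)/4$ for at least one such choice.
\end{lemma}

\subsection{Oracle complexity lower bounds}

\begin{theorem}\label{th:lower}
Let $0<L_0\le L$, $R>0$, $\sigma\ge0$, $0<\epsilon\le L_0R/1000$, and $c:=10^{-10}$.
Consider the problems, in all dimensions, that satisfy Assumption~\ref{as:A}(a,b) with $T=0$, where $G$ is $L_0$-Lipschitz and has a zero $x^\star$ with $\norm{x^\star}\le R$ and
\begin{equation}\label{eq:star}
\ip{Gx,x-x^\star}\ge L_0^{-1}\norm{Gx}^2\qquad\text{for all }x.
\end{equation}
Suppose that an algorithm finds an $\epsilon$-solution of each of them.
\begin{itemize}
\item[(a)] In \textsf{(F)} with $L\le\sqrt nL_0$, on one of these problems
\[
\E\tau\ge c\Big(n+\frac{\sqrt n\,LL_0R^2}{\epsilon^2}\Big).
\]
\item[(b)] In \textsf{(E)}, on one of these problems whose noise $\mathbf G(x,\zeta)-Gx$ does not depend on $x$,
\[
\E\tau\ge c\Big(\frac{L_0^2R^2}{\epsilon^2}+\frac{\sigma^2L_0^2R^2}{\epsilon^4}\Big).
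\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Lambda:=L_0R/(33\epsilon)\ge30$ and $\kappa:=L/L_0$.
The scaling \eqref{eq:scale} multiplies Lipschitz constants by $L_0/11$.
By Lemma~\ref{le:H}(a,b), $G$ is $L_0$-Lipschitz and its zero $x^\star:=(33\epsilon/L_0)x^\circ$ satisfies $\ip{Gx,x-x^\star}\ge\frac{11}{2L_0}\norm{Gx}^2$.
Moreover, $\norm{x^\star}\le R$ whenever $r\sqrt N\le\Lambda$.

(a) For a uniform label $\ell$, each $B_j(\ell)$ has mean $1$ and variance $n-1$.
Let $X:=\kappa\Lambda^2/(900\sqrt n)$.
If $X\ge1$, take $r^2:=900\sqrt n/\kappa\ge900$ and $N:=\lfloor X\rfloor$.
Then $106+(300/r^2)^2(n-1)\le106+\kappa^2/9\le121\kappa^2$, so Assumption~\ref{as:A}(b) holds.
If $X<1$, take $r:=30$ and $N:=1$. Then Assumption~\ref{as:A}(b) holds by Lemma~\ref{le:H}(c).
In both cases $r\sqrt N\le\Lambda$ and $N\ge(1+X)/3$. Lemma~\ref{le:info} gives
\[
\E\tau\ge\frac{nN}{64}\ge\frac1{192}\Big(n+\frac{\sqrt n\,LL_0R^2}{990^2\epsilon^2}\Big).
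\]

(b) Take $N:=1$, $r:=\Lambda$, and $1/q:=1+\sigma^2\Lambda^2/(300\epsilon)^2$.
By Lemma~\ref{le:H}(c), the noise does not depend on $x$, so Assumption~\ref{as:A}(b) holds.
Its variance is $(300\epsilon/\Lambda)^2(1/q-1)=\sigma^2$. Lemma~\ref{le:info} gives
\[
\E\tau\ge\frac1{16q}\ge\frac{\sigma^2L_0^2R^2}{16\cdot9900^2\,\epsilon^4}.
\]
The instances of part (a) with $n=\kappa=1$ are noiseless, and they force $\E\tau\ge L_0^2R^2/(192\cdot990^2\epsilon^2)$.
The larger of these two bounds is at least half their sum.
\end{proof}

Condition \eqref{eq:star} implies \eqref{eq:minty} for every $\rho\ge0$, and $\norm{Gx^0}\le L_0R$ on these problems.
Hence, for fixed $\theta$, Theorem~\ref{th:lower} matches Corollaries~\ref{co:F} and~\ref{co:E} in all of $n,L,L_0,R,\sigma$, and $\epsilon$.
In particular, no method based on biased estimators has a better worst-case order than \eqref{alg} with unbiased ones.
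The dimension of the hard instances is polynomial in the lower bound.

\begin{remark}\label{re:conflict}
Corollary~3.2(b) of \cite{TN26} states a complexity $\Oc(\epsilon^{-10/3})$ in \textsf{(E)}, with constants independent of the dimension. This contradicts Theorem~\ref{th:lower}(b).
The gap lies in the cost count.
Lemma~3.2(b) there obtains $\E_k[e^k]=0$ from a mega-batch of size $\Oc(\epsilon^{-2})$ drawn afresh at every iteration, but the corollary charges for that batch only with probability $\pp$.
Reusing the batch destroys conditional unbiasedness, and paying for it at every iteration gives $\Oc(\epsilon^{-4})$.
This issue does not affect Theorem~3.1 of \cite{TN26} or its finite-sum corollaries.

The paper \cite{AYJ24} reports $\Oc(n+L^2\epsilon^{-2})$ for finite-sum variational inequalities with a weak-Minty solution, where $L$ is a mean-square Lipschitz constant of a mini-batch average.
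By Theorem~\ref{th:lower}(a), no bound of this form holds under Assumption~\ref{as:A} when accuracy is measured by the residual and every component evaluation is counted.
We have not traced the origin of this second discrepancy.
\end{remark}

\subsection{The range of $\rho$}

The value $1/L_0$ has been conjectured to be the limit for first-order methods; see \cite{AKW24}.
For dimension-free bounds, this follows from a randomized form of the classical stagnation of Krylov methods on orthogonal matrices.

\begin{proposition}\label{pr:threshold}
For an orthogonal $p\times p$ matrix $U$ and a fixed unit vector $v$, let $Gx:=L_0(Ux-Rv)$.
Then $G$ is $L_0$-Lipschitz and has a zero of norm $R$ satisfying \eqref{eq:minty} with $\rho=1/L_0$.
If an algorithm with exact evaluations of $G$ achieves $\E\norm{G\bar x}^2\le L_0^2R^2/4$ for every $U$, then $\E\tau\ge\frac12\lfloor p/4\rfloor$ for some $U$.
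\end{proposition}

\begin{proof}
For $x^\star:=RU^\top v$ we have $\norm{Gx}=L_0\norm{x-x^\star}$, so \eqref{eq:minty} follows from Cauchy--Schwarz.

Let $U$ be Haar distributed and $m:=\lfloor p/4\rfloor$. Treat the output as one more query.
By linearity, Gram--Schmidt, and padding, we can simulate the first $m$ queries by adaptively chosen orthonormal vectors $q_1,\dots,q_m$, whose span contains $\bar x$ if $\tau<m$.
Given the first $t$ queries and answers, $U$ is uniform among the orthogonal matrices consistent with them.
Hence $Uq_{t+1}$ is uniform on the unit sphere orthogonal to $Uq_1,\dots,Uq_t$.
The span of $Uq_1,\dots,Uq_m$ is therefore a uniformly random subspace, and its projector $P$ satisfies $\E\norm{Pv}^2=m/p\le\frac14$.

If $\tau<m$, then $\norm{G\bar x}^2\ge L_0^2R^2(1-\norm{Pv}^2)$.
Taking expectations gives $\frac14\ge\Prob(\tau<m)-\frac14$. Thus $\E\tau\ge m/2$ on average over $U$.
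\end{proof}

We leave open the sharp dependence on $\theta$, and the sharp threshold when $T$ is not monotone.

\appendix
\section{Appendix: Technical Lemma}

We use the following special case of the Robbins--Siegmund theorem.

\begin{lemma}[\cite{RS71}]\label{le:RS}
Let $U_k,Z_k$ be nonnegative, integrable, and $\mathcal F_k$-measurable.
If $\E_k[U_{k+1}]\le U_k+Z_k$ for all $k$ and $\sum_kZ_k<\infty$ almost surely, then $U_k$ converges almost surely to a finite limit.
\end{lemma}

\section{Appendix: Proof of the Technical Result in Section~\ref{sec:upper}}\label{ap:upper}

\begin{proof}[Proof of Lemma~\ref{le:descent}]
Since $y^k-x^\star=\eta\hat w^k+(x^k-x^\star)$, condition \eqref{eq:minty} gives
\begin{equation}\label{eq:cut}
\ip{w^k,y^k-x^\star}\ge\eta\ip{w^k,\hat w^k}-\rho\norm{w^k}^2.
\end{equation}

\emph{Integrability.}
Suppose that $x^k,\xi^k,y^k,\tilde y^k$ are square integrable.
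By Definition~\ref{de:est}, so are $g^k,u^k,y^{k+1},\tilde y^{k+1}$.
It remains to treat $x^{k+1}$, which then also settles $\xi^{k+1}$.
If $\nu=1$, this follows from the nonexpansiveness of $J_{\eta T}$.
If $\nu=\frac12$, put $m:=\norm{Gy^{k+1}-g^k}$ and drop the index $k+1$.
Then $\norm{w-\hat w}=\norm{Gx-g^k}\le m+\frac12\norm{\hat w}$. By \eqref{eq:cut} and $\rho\le\eta/2$,
\[
\big(m+\tfrac32\norm{\hat w}\big)\norm{y-x^\star}\ge\tfrac\eta2\big(\norm{\hat w}^2-\norm{w-\hat w}^2\big)\ge\tfrac\eta4\norm{\hat w}^2-\eta m^2.
\]
So $\norm{\hat w}$ is at most an absolute constant times $m+\norm{y-x^\star}/\eta$, and $x=y-\eta\hat w$ is square integrable.

\emph{Descent.}
By the definition of $y^{k+1}$,
\[
\norm{y^{k+1}-x^\star}^2=(1-\pp)\norm{u^k-x^\star}^2+\pp\norm{\tilde y^k-x^\star}^2-\pp(1-\pp)\norm{u^k-\tilde y^k}^2.
\]
The average of $\norm{\tilde y^{k+1}-x^\star}^2$ over the coin is $\pp\norm{u^k-x^\star}^2+(1-\pp)\norm{\tilde y^k-x^\star}^2$. Adding the two, we find
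\[
\E_k[\mathcal P_{k+1}]=\E_k\norm{u^k-x^\star}^2+\norm{\tilde y^k-x^\star}^2-\eta^2\tfrac{1-\pp}\pp\E_k\norm{h^k}^2.
\]
Since $\E_k[d^k]=w^k$,
\[
\E_k\norm{u^k-x^\star}^2=\norm{y^k-x^\star}^2-2\lambda\eta\ip{w^k,y^k-x^\star}+\lambda^2\eta^2\E_k\norm{d^k}^2.
\]
Finally, $\hat w^k$ is $\mathcal F_k$-measurable and $\norm{w^k}^2\le\E_k\norm{d^k}^2$.
So the right side of \eqref{eq:cut} is at least $\eta\E_k[\Gamma_k]$, and \eqref{eq:descent} follows.
\end{proof}

\section{Appendix: Proofs of the Technical Results in Section~\ref{sec:lower}}\label{ap:lower}

\subsection{Proof of Lemma~\ref{le:f}: the displacement map}

The set $I(\alpha):=\{j:t_j(\alpha)<2\}$ is a final segment of $\{0,\dots,M-1\}$.
If it is nonempty with least element $j_0$, then
\begin{equation}\label{eq:five}
\sum_{j\in I(\alpha)}\min\{\alpha_j,1\}^2\le1+t_{j_0}(\alpha)^2\le5.
\end{equation}
As $f_{j+1}(\alpha)=0$ for $j\notin I(\alpha)$, this gives $\norm{f(\alpha)}^2\le20$.

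Next, for $\alpha,\alpha'\in\R^M_+$,
\[
|f_{j+1}(\alpha)-f_{j+1}(\alpha')|\le2|\alpha_j-\alpha'_j|+2\min\{\alpha_j,\alpha'_j,1\}\,|\omega(t_j(\alpha))-\omega(t_j(\alpha'))|.
\]
The last factor is at most $\norm{\alpha-\alpha'}$, and it vanishes outside $I(\alpha)\cup I(\alpha')$.
This union equals one of the two segments, so \eqref{eq:five} gives the Lipschitz constant $2+2\sqrt5$.

Finally, let $\alpha_M=0$. Then $t_{M-1}(\alpha)=0$, so there is a least $j\ge0$ with $t_j(\alpha)\le1$.
We have $\sum_{i=j}^{M-1}\alpha_i^2\ge1$, by $\alpha_0=1$ if $j=0$ and by minimality otherwise.
Hence $\sum_{i=j}^{M-1}\min\{\alpha_i,1\}^2\ge1$.
Since $\omega(t_i(\alpha))=1$ for $i\ge j$, the coordinates $j+1,\dots,M$ of $f(\alpha)$ have norm at least $2$.
The same coordinates of $\alpha$ have norm $t_j(\alpha)\le1$. \qed

\subsection{Proof of Lemma~\ref{le:H}: properties of the operator}

Put $\varphi:=1-\chi_N(s)$, $F_j:=\chi_{j-1}(s)(\Pi s_j-u_j)$, and $u:=(u_1,\dots,u_N)$. Then $H=(y-\varphi\Psi,\frac{100}rF)$.

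(a) At $x^\circ$ we have $y=0$, $\varphi=0$, and $F=0$, so $Hx^\circ=0$.
In general, let $\mu:=\sum_j\chi_{j-1}\norm{\Pi s_j-u_j}^2$.
Since $\Pi$ is firmly nonexpansive and fixes $u_j$, we have $\ip{F,s-u}\ge\mu\ge\norm F^2$.
If $\varphi>0$, there is a least $j\ge1$ with $\chi_j<1$.
For this $j$, $\chi_{j-1}=1$ and $\norm{\Pi s_j-u_j}>\frac13$.
Thus $\mu\ge\varphi^2/9$ in all cases. Using $\norm\Psi^2\le20$, we obtain
\[
\begin{aligned}
\ip{Hx,x-x^\circ}&=\tfrac12\norm{y-\varphi\Psi}^2+\tfrac12\norm y^2-\tfrac12\varphi^2\norm\Psi^2+100\ip{F,s-u}\\
&\ge\tfrac12\norm{y-\varphi\Psi}^2-10\varphi^2+90\mu+10\norm F^2
\ \ge\ \tfrac12\norm{Hx}^2,
\end{aligned}
\]
where the last step uses $(100/r)^2\le20$.

(b) Let $\Delta$ denote the difference between values at two points.
The map $A$ is $\sqrt2$-Lipschitz, so $\Psi$ is Lipschitz with constant $\sqrt2(2+2\sqrt5)<9.2$.
Also $|\Delta\chi_j|\le3\norm{\Delta s_j}$. Hence
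\[
\norm{\Delta(y-\varphi\Psi)}\le10.2\norm{\Delta y}+\tfrac{3\sqrt{20}}r\norm{\Delta z}\le10.2\norm{\Delta y}+0.5\norm{\Delta z}.
\]
Next, $\norm{\Delta F_j}\le\norm{\Delta s_j}+2|\Delta\chi_{j-1}|$.
So $\norm{\Delta F}\le7\norm{\Delta s}$ and $\frac{100}r\norm{\Delta F}\le\frac{700}{r^2}\norm{\Delta z}\le\norm{\Delta z}$.
Since $10.2^2+0.5^2+1<106$, the first claim follows.

For the second claim, note that
\[
H_B-H=\Big(0,\ \tfrac{100}r\big((1-B_j)\chi_{j-1}u_j\big)_{j=1}^N\Big)
\]
has mean zero, and that
$\E\norm{\Delta(H_B-H)}^2\le(100/r)^2V\sum_j|\Delta\chi_{j-1}|^2\le(300/r^2)^2V\norm{\Delta z}^2$.

(c) This is the last display with $\chi_0=1$.

(d) Here $\varphi=1$. Since $f\ge0$, we have $A(\Psi(y))=f(A(y))$.
By Lemma~\ref{le:f},
\[
\sqrt2\,\norm{y-\Psi(y)}\ge\norm{A(y)-f(A(y))}\ge1. \qquad\qed
\]

\subsection{Proof of Lemma~\ref{le:info}: the information bound}

Choose all $u_j,v_j$, and in \textsf{(F)} all $i_j$, independently and uniformly.
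We work in the unscaled coordinates of \eqref{eq:H} and follow the first $Q+1$ queries $(x^t,\ell_t)$.
If the algorithm stops earlier, the remaining queries are placed at its output with label $1$.
Thus $x^{Q+1}$ is the output whenever $\tau\le Q$.

\emph{Step 1: an ideal oracle.}
This oracle keeps a counter, starting from $m_0:=0$.
It answers query $t$ by formula \eqref{eq:H} for $H_{B(\ell_t)}x^t$, with $A_j$ replaced by $0$ for $j\ge t$ and $\chi_j$ replaced by $0$ for $j>m_{t-1}$.
It sets $m_t:=m_{t-1}+1$ if $m_{t-1}<N$ and $B_{m_{t-1}+1}(\ell_t)\ne0$, and $m_t:=m_{t-1}$ otherwise.

Since $\alpha_j=0$ implies $f_{j+1}(\alpha)=0$, answer $t$ involves $v_j$ only for $j\le t$.
It involves $u_j$ only for $j\le m_t$, and $B_j(\ell_t)$ only for $j\le m_{t-1}+1$.
The run against this oracle therefore has the following properties, each with all other randomness held fixed.
\begin{itemize}
\item[(P1)] The point $x^t$ does not depend on $v_j$ for $j\ge t$.
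\item[(P2)] The queries up to and including the one that raises the counter to $j$ do not depend on $u_j$. They also coincide with the corresponding queries of the run in which $B_j\equiv0$. If the counter never reaches $j$, this applies to all queries.
\end{itemize}

\emph{Step 2: comparison with the true oracle.}
For a fixed point, at most one of the $D$ values of $v_j$ makes $A_j>0$, because that coordinate of $y_j$ must strictly exceed all others in absolute value.
Likewise, at most one value of $u_j$ makes $\chi_j>0$, because distinct basis vectors are at distance $\sqrt2>\frac43$.

Let $\mathcal A$ be the event that, in the ideal run, some $x^t$ with $t\le Q+1$ has $A_j>0$ for some $j\ge t$ or $\chi_j>0$ for some $j>m_{t-1}$.
By (P1), (P2), and a union bound,
\[
\Prob(\mathcal A)\le(Q+1)(M+N)/D=\tfrac14.
\]
Outside $\mathcal A$ the replacements change nothing, so by induction the true and ideal runs coincide.

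\emph{Step 3: the counter is slow.}
We claim that $\Prob(m_Q=N)\le\frac14$.

In \textsf{(E)}, by (P2), $m_Q=1$ requires $\zeta_\ell=1$ for one of at most $Q$ labels that are chosen independently of the samples.
This has probability at most $qQ\le\frac14$.

In \textsf{(F)}, call $j$ \emph{fast} if the counter reaches $j$ at most $n/8$ queries after reaching $j-1$.
By (P2), this requires $i_j$ to lie in a list of at most $n/8$ labels that does not depend on $i_j$.
So each $j$ is fast with probability at most $\frac18$.
If $m_Q=N$, then at least $N/2$ indices are fast, since $Q\le nN/16$.
Markov's inequality proves the claim.

\emph{Step 4: conclusion.}
Outside $\mathcal A\cup\{m_Q=N\}$, the point $x^{Q+1}$ has $A_M=0$ and $\chi_N=0$.
If also $\tau\le Q$, then Lemma~\ref{le:H}(d) and \eqref{eq:scale} give $\norm{G\bar x}\ge3\epsilon/\sqrt2>2\epsilon$.
The accuracy guarantee and Markov's inequality give $\Prob(\norm{G\bar x}>2\epsilon)\le\frac14$.
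Hence $\Prob(\tau\le Q)\le\frac34$, and $\E\tau\ge(Q+1)/4$ on average over the instances.
The same bound then holds for at least one of them. \qed

\end{document}
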